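\documentclass{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\lA}{\mathtt{A}}
\newcommand{\lB}{\mathtt{B}}
\newcommand{\lD}{\mathtt{D}}

\title{Fixed Points of Many-State Cellular Automata on Random Cubic Graphs Can Be as Hard to Find as Noisy Parities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many constraint satisfaction problems on sparse random graphs are believed to have solutions that no efficient algorithm can find. We prove that this happens for the fixed points of an outer-totalistic cellular automaton, assuming the standard hardness of learning parity with noise (LPN) at some constant noise rate. The rule is fixed and has a large but finite number of states. The input is a uniformly random $3$-regular graph on $N$ nodes, with nothing planted. Fixed points exist with high probability, and every polynomial-time algorithm finds one with vanishing probability. For each rational $\alpha\in(0,1/2)$ the rule can be chosen so that time $\exp(N^{\alpha+\varepsilon})$ suffices for every $\varepsilon>0$. If LPN is nearly exponentially hard, the exponent $\alpha$ is optimal. The lower bounds concern exact fixed points.
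\end{abstract}

\section*{Introduction}

The fixed points of a cellular automaton on a graph are the solutions of a constraint satisfaction problem (CSP) with the same constraint at every node. Koller, Behrens and Zdeborov\'a \cite{KBZ} used the cavity method to classify the two-state outer-totalistic rules on random cubic graphs. They found satisfiable rules on which a message-passing solver fails, in line with the conjecture that frozen solutions are hard to find \cite{ZM,GMZ}. Their classification also shows the limits of such evidence. Rule \texttt{1010} is frozen and defeats the solver, but Gaussian elimination solves it. A more basic question is left open: is there any rule whose fixed points exist on a random cubic graph and are out of reach of \emph{all} polynomial-time algorithms?

We show that there is, provided that dense random linear codes are hard to decode. To our knowledge, no fixed local constraint on a random graph of bounded degree was previously known to be hard under an assumption that is not itself about sparse random instances. Under a stronger form of the assumption we also determine the complexity of our rules. It is a stretched exponential, and every rational exponent in $(0,1/2)$ occurs.

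The obstacle to a reduction is that the input has no local features. Almost every neighbourhood is a tree, so there is nowhere to write an instance. If the rule asks the solver to draw an instance, the solver may draw an easy one. We get around this with rule \texttt{1010} itself. It always has solutions, their expected number is bounded, and each of them exhibits about $\log N$ cycles of widely different lengths. Our rule cuts these cycles into long pieces, which act as the rows and columns of a dense matrix. There are only polynomially many ways to do the cutting, and all the allowed ones give a large random matrix.

Section~\ref{sec:background} states the results and discusses earlier work. Section~\ref{sec:rule} defines the rule. Section~\ref{sec:count} counts the choices left to the solver, and Section~\ref{sec:structure} describes the matrix that each choice produces. Existence of fixed points is proved in Section~\ref{sec:exist} and hardness in Section~\ref{sec:hard}. Three self-contained steps are carried out in the appendices.

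\section{Background and Notation}\label{sec:background}

\paragraph{Outer-totalistic rules.}
A \emph{rule} consists of a finite set of states and a constraint on the state of a node and the multiset of states of its three neighbours. A \emph{fixed point} is a configuration that satisfies the constraint at every node. These are the stationary configurations of the automaton that keeps the state of a satisfied node and shifts that of any other node cyclically. Throughout, $N$ is even and $G_N$ is a uniformly random simple cubic graph on $\{1,\dots,N\}$. Algorithms may be randomized. Their success probability is taken over both the input and their coins.

\paragraph{Learning parity with noise.}
Fix $\eta\in(0,1/2)$ and an integer $m$. Let $A\in\F^{mk\times k}$ and $\sigma\in\F^k$ be uniform, and let $e$ have independent Bernoulli$(\eta)$ entries. The LPN problem \cite{BFKL} is to recover $\sigma$ from $(A,A\sigma+e)$. We use two assumptions.
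\begin{itemize}
\item[$\mathrm P(\eta)$:] For every $m$, each polynomial-time algorithm succeeds with probability smaller than any inverse polynomial as $k\to\infty$.
\item[$\mathrm E(\eta)$:] The same holds for algorithms running in time $\exp(k^{1-\zeta})$, for every $\zeta\in(0,1)$.
\end{itemize}
Both involve only linearly many samples. For comparison, the algorithm of \cite{BKW} takes time $2^{O(k/\log k)}$ and uses many more.

\begin{theorem}\label{thm:main}
Let $\eta\in(0,1/2)$ and let $\alpha\in(0,1/2)$ be rational. There is an outer-totalistic rule with the following properties on $G_N$.
\begin{enumerate}
\item[(a)] Fixed points exist with probability $1-o(1)$. For every $\varepsilon>0$, one can be found with probability $1-o(1)$ in time $\exp(N^{\alpha+\varepsilon})$.
\item[(b)] Under $\mathrm P(\eta)$, every polynomial-time algorithm finds a fixed point with probability less than $N^{-\alpha/3}$ for all large $N$.
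\item[(c)] Under $\mathrm E(\eta)$, for $0<\zeta<\alpha$, every algorithm running in time $\exp(N^{\alpha-\zeta})$ finds a fixed point with probability less than $N^{-\zeta/3}$ for all large $N$.
\end{enumerate}
\end{theorem}

\paragraph{Dense systems.}
Theorem~\ref{thm:main} follows from an unconditional statement about a wider class of problems. Fix a function $\Phi:\F^w\times\F^m\to\mathbb Z^t$ and let
\[
S_k=\Big\{(s,e)\in(\F^w)^k\times(\F^m)^k:\ \sum_{j=1}^k\Phi(s_j,e_j)=0\Big\}.
\]
A \emph{random $\Phi$-system of size $k$} is a uniform pair $(H,y)\in\F^{mk\times wk}\times\F^{mk}$. A solution is a vector $s$ with $(s,Hs+y)\in S_k$. We call $\Phi$ \emph{feasible} if there is $K\ge1$ such that $|S_k|\ge2^{mk}k^{-K}$ for all large $k$. This says that the expected number of solutions is at least an inverse polynomial.

\begin{theorem}\label{thm:embed}
Let $\Phi$ be feasible and let $\alpha\in(0,1/2)$ be rational. There is an outer-totalistic rule satisfying Theorem~\ref{thm:main}(a), and a reduction that runs in time polynomial in $N$ and calls a fixed-point solver once, with the following property. Let $0<\varepsilon<\alpha/2$ and let $N$ be large. If the solver succeeds on $G_N$ with probability at least $N^{-\varepsilon}$, then for some $k\in[N^{\alpha-2\varepsilon},N^{1/2}]$ the reduction solves a random $\Phi$-system of size $k$ with probability at least $N^{-C}$. Here $C$ depends only on $\Phi$ and $\alpha$.
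\end{theorem}

\paragraph{Relation to other hardness results.}
Unconditional lower bounds for random CSPs apply to restricted algorithms. The overlap gap property excludes local algorithms for large independent sets \cite{GS} and low-degree polynomials for random $k$-SAT \cite{BH}. Stable algorithms cannot reliably find isolated perceptron solutions \cite{GHLS}. For general algorithms, the hardness of sparse random CSPs is usually taken as a hypothesis \cite{Feige,Alekhnovich}.

The closest reductions produce instances of unbounded degree. Venkatesan and Levin \cite{VL} proved average-case completeness for a specially designed edge-colouring problem on dense random digraphs. Vafa and Vaikuntanathan \cite{VV} derived the hardness of number partitioning, and of the symmetric perceptron at polynomial aspect ratio, from worst-case lattice problems. Bangachev, Bresler, Tiegel and Vaikuntanathan \cite{BBTV} reduced dense LPN to LPN with sparse equations. Their lower bound is superpolynomial only when the number of variables per equation grows.

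Our rule, like the problem in \cite{VL}, is designed for the reduction. We also borrow the standard comparison of planted and uniform instances through a first moment \cite{JP,AC,ZK}.

\paragraph{Conventions and tools.}
Logarithms are natural unless a base is shown. The letter $C$ denotes large constants independent of $N$, and ``whp'' means with probability $1-o(1)$. We use three published facts.
\begin{itemize}
\item[(F1)] Give each node three half-edges and pair all half-edges uniformly. The result is simple with probability tending to $e^{-2}$, and conditioned on this it has the law of $G_N$ \cite{Bol80}.
\item[(F2)] Whp every set $U$ of at most $N/2$ nodes of $G_N$ has at least $|U|/10$ outgoing edges \cite{Bol88}.
\item[(F3)] Let $X\ge0$ be an integer function of a uniform permutation. Suppose that a transposition changes $X$ by at most $L$, and that whenever $X=j$ some set of at most $Lj$ values of the permutation forces $X\ge j$. If $M$ is a median of $X$, then $\Prob(|X-M|\ge z)\le4\exp(-z^2/(C(M+z)))$ with $C=C(L)$ \cite{McD}.
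\end{itemize}
Integrating the tail in (F3) gives $|\E X-M|\le C(1+\sqrt M)$. Hence, with probability at least $1-N^{-5}$,
\begin{equation}\label{eq:conc}
|X-\E X|\le\tfrac12\E X+C\log N .
\end{equation}

\section{Construction of the Rule}\label{sec:rule}

Fix a feasible $\Phi$, with constant $K$, and a rational $\alpha\in(0,1/2)$. Put $\theta=\frac14\min(\alpha,\frac12-\alpha)$. Choose an integer $q\ge1/\theta$ such that $2q\alpha$ is an integer, and set
\[
r=2q(1-\alpha),\qquad g=\lceil3/\theta\rceil,\qquad R=\lceil10K/\theta\rceil .
\]
We describe the rule in three layers.

\paragraph{Layer 1: rings.}
Each node $i$ has a colour $x_i\in\{0,1\}$, and must have $0$ or $2$ neighbours of its own colour. This is rule \texttt{1010} of \cite{KBZ}. With $A_G$ the adjacency matrix, it reads $(A_G+\mathrm{Id})x=\mathbf 1$ over $\F$. It is classical that a solution always exists \cite{Sutner}: the matrix is symmetric, and every $z$ in its kernel has $\mathbf 1^Tz=z^T(A_G+\mathrm{Id})z=0$.

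A node with no neighbour of its own colour is \emph{lone}. The other nodes form disjoint monochromatic cycles, called \emph{rings}. The layer includes an orientation of every ring. A half-edge leading to the other colour is a \emph{port}. A lone node has three ports. A ring node has one, and the node it leads to is its \emph{partner}. Let $\Delta$ be the absolute difference between the sizes of the two colour classes.

\paragraph{Layer 2: rows and columns.}
This layer selects a union $I$ of rings of colour $0$. Each node of $I$ then has a letter, determined by its partner:
\begin{itemize}
\item[$\lA$:] the partner is a ring node;
\item[$\lB$:] the partner is lone, and its two other neighbours are ring nodes outside $I$;
\item[$\lD$:] the partner is lone, and exactly one of its two other neighbours is in $I$;
\item[$\mathtt O$:] all other cases.
\end{itemize}
Words are read cyclically along the oriented rings of $I$, and occurrences are counted by their first node. We require that
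\begin{equation}\label{eq:layer2}
\lD^{q-1}\text{ occurs at least }\Delta\text{ times},\qquad \lD^{2q}\text{ does not occur}.
\end{equation}
Typically $\Delta$ has order $\sqrt N$, so these conditions will confine $|I|$ between two powers of $N$.

A \emph{key} is an occurrence of the word
\[
\lD^{r-1}\lA^{mg}\lB^{(w+1)g+R}.
\]
No proper suffix of this word is a prefix of it, so keys occupy disjoint paths. Let $k$ be the number of keys, and order them by their first nodes.

Keys place \emph{markers} on other rings. For each $\lA$ in a key, the partner is a marker of colour $1$. For each $\lB$ in a key, the two other neighbours of the partner are markers of colour $0$. All markers are distinct, because a ring node has only one port. The \emph{segment} of a marker consists of the marker and the following nodes of its ring, up to but excluding the next marker.

In each key, split the letters $\lA$ into $m$ consecutive groups of $g$. The union of the $g$ segments of a group is a \emph{row}. Split the first $(w+1)g$ letters $\lB$ into $w+1$ groups of $g$. The union of the $2g$ segments of a group is a \emph{column}. The first $w$ columns of the key are its \emph{variable columns} and the last is its \emph{unit column}. The remaining $R$ letters give \emph{spare segments} of types $1,\dots,R$.

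\paragraph{Layer 3: the linear system.}
Key $j$ carries a vector $s_j\in\F^w$, and each ring of colour $0$ carries $R$ \emph{spare bits}. Each node of colour $0$ has a value in $\F$, namely
\begin{itemize}
\item the $i$th bit of $s_j$, on the $i$th variable column of key $j$;
\item $1$ on unit columns, and $0$ on lone nodes;
\item the $i$th spare bit of its own ring, on a spare segment of type $i$;
\item an arbitrary constant, on each ring without markers.
\end{itemize}
Let $\gamma$ list the spare bits and these constants. It has $R+1$ bits for each ring of colour $0$, with the unused constant set to $0$ on rings that have markers.

For each row, add the values of the partners of its nodes. The $m$ rows of key $j$ give a vector $e_j\in\F^m$. We require that
\begin{equation}\label{eq:layer3}
\sum_{j=1}^k\Phi(s_j,e_j)=0 .
\end{equation}
By construction $e=Hs+y$. An entry of $H$ is the parity of the number of edges between a row and a variable column, and $y$ depends on $\gamma$ but not on $s$. So \eqref{eq:layer3} says that $s$ solves the $\Phi$-system $(H,y)$.

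\paragraph{Locality.}
Conditions \eqref{eq:layer2} and \eqref{eq:layer3} involve sums over the whole graph. On an expander such sums can be certified by bounded flows. Appendix~\ref{app:local} uses this to prove the following lemma.

\begin{lemma}\label{lem:local}
There is an outer-totalistic rule such that, on any simple cubic graph, every fixed point contains a labelling that satisfies Layers 1--3. If the graph has the expansion in (F2), every such labelling can be extended to a fixed point in polynomial time.
\end{lemma}

This is the rule of Theorem~\ref{thm:embed}.

\section{Counting the Frames}\label{sec:count}

We work with the random pairing of (F1). The definitions above extend to it if neighbours are counted by half-edges, and rings of length $1$ and $2$ are allowed.

\paragraph{Solutions of rule \texttt{1010}.}
Let $a_c$ and $b_c$ be the numbers of ring nodes and lone nodes of colour $c$. The \emph{profile} $\mathbf n=(a_0,b_0,a_1,b_1)$ has sum $N$, and both colours have $p=a_0+3b_0=a_1+3b_1$ ports. The expected number of solutions with this profile is
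\begin{equation}\label{eq:W}
W(\mathbf n)=\frac{N!\;3^{a_0+a_1}}{a_0!\,b_0!\,a_1!\,b_1!}\cdot\frac{(2a_0-1)!!\,(2a_1-1)!!\;p!}{(3N-1)!!}.
\end{equation}
The numerators count the node types, the ports of ring nodes, the ring edges and the bijections between ports. Let $\mathbf n^*=\frac N8(3,1,3,1)$. The next lemma is proved in Appendix~\ref{app:moment}.

\begin{lemma}\label{lem:moment}
We have $W(\mathbf n)\le\frac CN\exp\big(-\|\mathbf n-\mathbf n^*\|^2/(CN)\big)$. Consequently $\sum_{\mathbf n}W(\mathbf n)\le C$, and for $z\ge1$ the probability that some solution has $\Delta\le z$ is at most $Cz/\sqrt N$.
\end{lemma}

Put $\lambda=\lceil\sqrt N\log N\rceil$. A profile is \emph{balanced} if $\|\mathbf n-\mathbf n^*\|_\infty\le\lambda$. By the lemma, the unbalanced profiles contribute less than any inverse polynomial to $\sum W$.

\paragraph{Lengths of the rings.}
Let $\omega$ be the total number of rings.

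\begin{lemma}\label{lem:rings}
Choose uniformly a pairing together with a solution of a given profile. Then $\E4^\omega\le CN^3$ and $\E8^\omega\le CN^7$. If the profile is balanced and $0<a<b<1$ are fixed, then whp at least $\frac13(b-a)\log N$ rings of colour $0$ have length in $[N^a,N^b]$.
\end{lemma}

\begin{proof}
We use the Feller coupling \cite{ABT}. Reveal the ring edges of colour $c$ by following one ring at a time. When $j$ edges remain, the next one closes the current ring with probability $1/(2j-1)$, whatever happened before. So closures occur independently at $j=1,\dots,a_c$, and the gap between two consecutive closures is the length of a ring. For $z\ge1$ this gives
\[
\E z^\omega\le\prod_{j\le N}\Big(1+\frac{z-1}{2j-1}\Big)^2\le C(z)N^{z-1}.
\]
Take $a'$ slightly larger than $a$. By Chebyshev's inequality, whp there are $(\frac12+o(1))(b-a')\log N$ closures in $[N^{a'},N^b]$. The expected number of pairs of them less than $N^a$ apart is at most $\sum_{j\ge N^{a'}}N^a/j^2=o(1)$.
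\end{proof}

\paragraph{Frames.}
A \emph{frame} $F$ specifies the colours, the ports, the ring edges, their orientation and the set $I$. What remains is a bijection $\pi$ from the ports of colour $1$ to the ports of colour $0$. Together they define a pairing $G(F,\pi)$, and we say that $(F,\pi)$ \emph{lies on} this pairing.

Give $F$ the weight $p!/(3N-1)!!$. For any set $\mathcal B$ of pairs $(F,\pi)$, the union bound gives
\begin{equation}\label{eq:union}
\Prob(\text{some pair in $\mathcal B$ lies on the random pairing})\le\sum_F\mathrm{weight}(F)\,\Prob_\pi\big((F,\pi)\in\mathcal B\big),
\end{equation}
where $\pi$ is uniform. A solution of Layer 1 has at most $4^\omega$ choices of orientation and $I$. By Lemmas~\ref{lem:moment} and~\ref{lem:rings},
\begin{equation}\label{eq:total}
\sum_F\mathrm{weight}(F)\le CN^3 .
\end{equation}
A frame is \emph{regular} if its profile is balanced and $\omega\le20\log N$. Since $2^{-20\log N}\,\E8^\omega=O(N^{-6})$, the other frames have total weight $O(N^{-6})$.

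\section{Structure of a Regular Frame}\label{sec:structure}

Fix a regular frame $F$, put $\delta=|I|/N$, and let $\pi$ be uniform. Each colour has $(\frac34+o(1))N$ ports, and asymptotically half of them are on rings. Fix $0<\varepsilon<\alpha/2$.

\paragraph{Counting words.}
\begin{lemma}\label{lem:words}
Let $X$ count the occurrences of a fixed word in $\lA,\lB,\lD$ with $j$ letters $\lD$. Suppose that $\delta\ge N^{-1/2}$, and that $\delta\le1/10$ if the word contains $\lB$. Then with probability at least $1-N^{-5}$,
\[
N\delta^{j+1}/C-C\log N\le X\le CN\delta^{j+1}+C\log N .
\]
If $I$ is a single ring, then also $\E X\le CN\delta^{j+1}$. If instead $\delta<N^{-1/2}$, then with probability at least $1-N^{-5}$ there are at most $C\log N$ letters $\lD$.
\end{lemma}

\begin{proof}
Let $\delta\ge N^{-1/2}$, and consider a starting node on a ring longer than the word. We claim that the word occurs there with probability between $\delta^j/C$ and $C\delta^j$.

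For the upper bound, group the $j$ nodes that must read $\lD$ according to their partners. Each group has one or two nodes. Any bounded number $h$ of prescribed values of $\pi$ has probability at most $(C/N)^h$. A group of one requires two ports of a lone node to lead to the given node and to some other node of $I$. In a union bound it contributes a factor $CN\cdot\delta N\cdot N^{-2}=C\delta$. A group of two contributes $C/N\le C\delta^2$.

For the lower bound, reveal the partners and their other ports one node at a time. Ask that each partner be new and have no other neighbour among the positions of the word. For $\lD$, ask that its other ports lead to one node of $I$ and one lone node. Each $\lA$ or $\lB$ then has conditional probability at least $1/C$, and each $\lD$ at least $\delta/C$. This proves the claim.

Only $O(\log N)$ nodes lie on rings no longer than the word, so $\E X$ has the required order. A transposition in $\pi$ changes boundedly many letters, and each letter is certified by at most three values of $\pi$. Thus \eqref{eq:conc} applies. If $\delta<N^{-1/2}$, the expected number of letters $\lD$ is at most $CN\delta^2\le C$, and \eqref{eq:conc} applies again.
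\end{proof}

We say that $F$ is \emph{in range} if
\begin{equation}\label{eq:range}
N\delta^q\ge N^{1/2-\varepsilon}/\log^2N\qquad\text{and}\qquad N\delta^{2q+1}\le\log^2N .
\end{equation}
In that case $N^{-1/2}\le\delta=o(1)$. The value of $r$ gives
\[
N^{\alpha-2(1-\alpha)\varepsilon-o(1)}\le N\delta^r\le N^{\alpha+(1-\alpha)/(2q+1)+o(1)} .
\]
By Lemma~\ref{lem:words}, with probability at least $1-N^{-5}$ the number of keys is then within a constant factor of $N\delta^r$, and so
\begin{equation}\label{eq:k}
N^{\alpha-2\varepsilon}\le k\le N^{\alpha+\theta}.
\end{equation}

\paragraph{Switches.}
A pair $(v,\pi(v))$ is \emph{busy} if the port $v$ belongs to a node adjacent to $I$. There are at most $3|I|$ busy pairs, and they cover all ports of $I$. Ports in no busy pair are \emph{free}. The busy pairs determine the letters, markers and segments. Conditioned on them, $\pi$ is a uniform bijection between the free ports. The \emph{size} of a segment, row or column is its number of free ports.

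Suppose that every row has size at least $\lambda$. Select $\lambda$ free ports in each row. Give each selected port $v$ its own \emph{twin} $v^*$ among the free ports of lone nodes of colour $1$. Make these choices by a fixed convention that depends only on $F$ and the busy pairs.

Let $U$ be a column or a spare segment. A \emph{switch} between a row and $U$ is a selected port $v$ of that row such that one of $\pi(v),\pi(v^*)$ is on $U$ and the other is on a lone node. To \emph{toggle} the switch is to exchange $\pi(v)$ and $\pi(v^*)$.

Toggling preserves the busy pairs and all the unordered sets $\{\pi(v),\pi(v^*)\}$. It therefore preserves the rows, columns and switches. Lone nodes of colour $0$ have value $0$, and twins belong to no row. Hence toggling adds the value on $U$ to the sum of one row and changes no other row sum.

We call $(F,\pi)$ \emph{programmable} if $k\ge1$, every row has size at least $\lambda$, there are enough ports to serve as twins, and there is a switch between every row and every column. For each row, keep its first switch to each variable column and its first switch to the unit column of the first key. Toggling subsets of these $mk(wk+1)$ switches partitions the programmable bijections into \emph{orbits}. Each switch flips its own entry of $(H,y)$. This proves the following.

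\begin{lemma}\label{lem:orbit}
For every $\gamma$, the map $\pi\mapsto(H,y)$ is a bijection from each orbit with $k$ keys onto the set of all $\Phi$-systems of size $k$.
\end{lemma}

\paragraph{Most bijections are programmable.}
\begin{lemma}\label{lem:prog}
If $F$ is regular and in range, then with probability $1-O(N^{-5})$ the bounds \eqref{eq:k} hold and $(F,\pi)$ is programmable.
\end{lemma}

\begin{proof}
Condition on the letters, assuming \eqref{eq:k}. Permuting the ring ports of colour $1$, or the ring ports of colour $0$ outside $I$, preserves both the law of $\pi$ and the letters. Condition also on the set of ring nodes outside $I$ that have a busy port but are not markers. Remove those nodes from the cyclic orders. By the symmetry just noted, the markers of each colour are placed by a uniform injection into the remaining ring nodes of that colour outside $I$. There are at least $N/4$ such nodes.

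Call a segment \emph{short} if its size is less than $\lambda$. We claim that for $h\le g$ given markers of one colour,
\begin{equation}\label{eq:short}
\Prob(\text{all $h$ segments are short})\le(Ck\lambda/N)^h\le N^{-2\theta h}.
\end{equation}
Condition on the positions of all other markers. Let $Y$ consist of the nodes at most $h\lambda$ steps before one of those markers, and the nodes on cyclic orders of length at most $h\lambda$. Then $|Y|\le h\lambda(Ck+\omega)=O(k\lambda)$. Suppose that all $h$ segments are short. Start from any of the $h$ markers and follow successive segments. Within $h$ segments we reach one of the other markers or return to the start. So all $h$ markers lie in $Y$, which proves the first inequality. The second follows from $\alpha+\theta-\frac12\le-3\theta$.

There are fewer than $N$ rows and columns, and each contains at least $g$ segments. As $2\theta g\ge6$, they all have size at least $\lambda$ except with probability $N^{-5}$. There are enough twins, since $mk\lambda$ and $|I|$ are $o(N)$.

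Now condition on all busy pairs. Take a row, and a column or spare segment $U$ of size at least $\lambda$. Reveal $\pi(v)$ and $\pi(v^*)$ successively for $\lfloor\lambda/4\rfloor$ selected ports of the row. At least $\lambda/2$ free ports of $U$ stay unused. At each step $\pi(v)$ is therefore on $U$ with conditional probability at least $\lambda/(2N)$. After that, $\pi(v^*)$ is on a lone node with probability at least $1/3$. Hence
\begin{equation}\label{eq:switch}
\Prob(\text{no switch between the row and }U)\le\Big(1-\frac\lambda{6N}\Big)^{\lfloor\lambda/4\rfloor}\le e^{-(\log N)^2/C}.
\end{equation}
A union bound over rows and columns completes the proof.
\end{proof}

The failure probability in this lemma is small enough to cover every frame that a solver could choose.

\begin{proposition}\label{prop:all}
With probability $1-O(N^{-\varepsilon}/\log N)$ the random pairing has the following property. For every $(F,\pi)$ that lies on it and satisfies \eqref{eq:layer2}, the frame is regular, the pair is programmable, and \eqref{eq:k} holds.
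\end{proposition}

\begin{proof}
By Lemma~\ref{lem:moment}, all solutions of Layer 1 have $\Delta\ge N^{1/2-\varepsilon}/\log N$, except with probability $O(N^{-\varepsilon}/\log N)$. Frames that are not regular contribute $O(N^{-6})$ to \eqref{eq:union}.

Take a regular frame with $\Delta$ this large. If the first condition in \eqref{eq:range} fails, Lemma~\ref{lem:words} shows that $\lD^{q-1}$ occurs fewer than $\Delta$ times, except with probability $N^{-5}$. If the second fails, the lemma shows that $\lD^{2q}$ occurs, except with the same probability. If both hold, Lemma~\ref{lem:prog} applies. In each case the frame gives a counterexample with probability $O(N^{-5})$. By \eqref{eq:union} and \eqref{eq:total}, these frames contribute $O(N^{-2})$.
\end{proof}

\section{Existence of Fixed Points}\label{sec:exist}

We now prove that the rule satisfies Theorem~\ref{thm:main}(a). A random $\Phi$-system need not have a solution whp. The spare bits make up for this by offering polynomially many right-hand sides.

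Given the $\varepsilon$ of that statement, choose $\xi>0$ with $2r\xi<\varepsilon$ and $2\xi<\frac1{2q}-\frac1{2q+1}$. We apply Section~\ref{sec:structure} with $\alpha/3$ in place of its $\varepsilon$. Choose uniformly a pairing together with a solution $x$ of a given balanced profile. We show that whp $x$ extends to Layers 2 and 3.

\paragraph{Choice of the frame.}
By Lemma~\ref{lem:rings}, whp $\omega\le20\log N$ and some ring of colour $0$ has length $\delta N$ with
\[
N^{-1/(2q)+\xi}\le\delta\le N^{-1/(2q)+2\xi}.
\]
Take such a ring as $I$ and orient all rings, by a convention that does not depend on $\pi$. The frame is regular and in range, and $\pi$ is still uniform.

By Lemma~\ref{lem:words}, whp $\lD^{q-1}$ occurs at least $N^{1/2+q\xi}/C>4\lambda\ge\Delta$ times. The expected number of occurrences of $\lD^{2q}$ is $O(N\delta^{2q+1})=o(1)$. Thus \eqref{eq:layer2} holds whp. By Lemmas~\ref{lem:words} and~\ref{lem:prog}, whp $(F,\pi)$ is programmable, \eqref{eq:k} holds, and $N^\alpha\le k\le CN^{\alpha+2r\xi}$.

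\paragraph{Spare bits.}
Call a ring of colour $0$ \emph{useful} if its length lies in $[N^{1-\theta},N^{1-\theta/2}]$. The ring $I$ is longer than this. By Lemma~\ref{lem:rings}, whp there are at least $\frac\theta6\log N$ useful rings.

Given the letters, the $2k$ spare markers of each type are uniformly placed on the rings of colour $0$ outside $I$. By the hypergeometric tail bound, whp every useful ring receives at least $kN^{-\theta}$ markers of each type. By \eqref{eq:short} with $h=1$ and Markov's inequality, whp fewer than $kN^{-\theta}$ segments in total are short. So each useful ring has a spare segment of each type with size at least $\lambda$. By \eqref{eq:switch}, whp every row has a switch to each such segment.

Let $\beta\in\F^\ell$ list the spare bits of the useful rings, and set the rest of $\gamma$ to zero. Then $\ell=O(\log N)$, and the choice of $R$ gives $2^\ell\ge N^K$. The row sums have the form
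\[
e=Hs+H'\beta+y_0 .
\]
Every entry of $(H,H',y_0)$ has its own switch. All the events used above are invariant under toggling. As in Lemma~\ref{lem:orbit}, $(H,H',y_0)$ is therefore uniform given these events, the frame and $k$.

\paragraph{Second moment.}
Distinct vectors $(s,\beta,1)$ are pairwise linearly independent over $\F$. The corresponding vectors $e$ are thus uniform and pairwise independent. The number of pairs $(s,\beta)$ satisfying \eqref{eq:layer3} has mean
\[
2^\ell|S_k|2^{-mk}\ge(N/k)^K\longrightarrow\infty,
\]
and variance at most its mean. So it is positive whp.

\paragraph{The algorithm.}
The failure probability is $o(1)$ uniformly over balanced profiles. By Lemma~\ref{lem:moment}, the expected number of solutions $x$ of the random pairing for which the construction fails is $o(1)$. Hence whp it succeeds for \emph{every} $x$. By (F1), this remains true when the pairing is conditioned to be simple.

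Given $G_N$, number the half-edges at each node at random, and find one $x$ by Gaussian elimination. Choose the frame as above and try all $2^{wk+\ell}$ pairs $(s,\beta)$. By (F2) and Lemma~\ref{lem:local}, whp the resulting labelling extends to a fixed point. The running time is at most $\exp(N^{\alpha+\varepsilon})$ for large $N$. \qed

\section{Computational Hardness}\label{sec:hard}

\paragraph{The reduction.}
Given $N$ and a $\Phi$-system $(H,y)$ of size $k$, proceed as follows.
\begin{enumerate}
\item Choose a uniform profile. Then choose uniformly a pairing and a solution with that profile, by making the choices counted in \eqref{eq:W}.
\item Choose the orientation, the set $I$ and the bits of $\gamma$ by fair coins. This gives a triple $(F,\pi,\gamma)$.
\item Stop unless $(F,\pi)$ is programmable and has $k$ keys. Toggle switches so that its system becomes $(H,y)$.
\item Stop unless the new pairing is simple. Run the solver on its graph.
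\item If the solver returns a fixed point with frame $F$ and bits $\gamma$, output its vector $s$.
\end{enumerate}
Any output solves $(H,y)$, by Lemma~\ref{lem:local}. Apart from the call to the solver, the time is polynomial in $N$. We ignore the exponentially small error of making uniform choices with boundedly many coins.

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
It remains to bound the success probability. Call $(F,\pi)$ \emph{good} if $F$ is regular, the pair is programmable and \eqref{eq:k} holds.

There are at most $(N+1)^3$ profiles. For each of them, step 1 chooses among $W(\mathbf n)(3N-1)!!\le C(3N-1)!!$ possibilities. Step 2 uses at most $(R+3)\omega$ coins. The probability that these steps produce $(F,\pi,\gamma)$ is therefore a number $Q(F)$, independent of $\pi$ and $\gamma$, with
\[
Q(F)\ge\frac{N^{-C}}{(3N-1)!!}\qquad\text{for regular }F .
\]
Let $(H,y)$ be uniform of size $k$. By Lemma~\ref{lem:orbit}, step 3 replaces $\pi$ by a uniform element of its orbit. So if $(F,\pi)$ is good and has $k$ keys, the triple $(F,\pi,\gamma)$ still has probability exactly $Q(F)$ after step 3.

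Let $P_k$ be the success probability at size $k$. Let $P(F,\pi,\gamma)$ be the probability that the solver, run on $G(F,\pi)$, returns a fixed point with frame $F$ and bits $\gamma$. Set it to zero if $G(F,\pi)$ is not simple. Summing over the values of $k$ in \eqref{eq:k}, we get
\[
\sum_kP_k\ \ge\ N^{-C}\sum_{(F,\pi)\text{ good}}\ \sum_\gamma\frac{P(F,\pi,\gamma)}{(3N-1)!!}.
\]
A pairing and a fixed point on it determine $(F,\pi,\gamma)$. The double sum is thus the probability that the random pairing is simple and the solver returns a fixed point whose pair is good. By (F1) and Proposition~\ref{prop:all}, it is at least
\[
(e^{-2}-o(1))N^{-\varepsilon}-O(N^{-\varepsilon}/\log N)\ge N^{-\varepsilon}/10 .
\]
Since $\alpha+\theta<1/2$, some $k\in[N^{\alpha-2\varepsilon},N^{1/2}]$ has $P_k\ge N^{-C-1}$.
\end{proof}

\paragraph{From dense systems to LPN.}
An LPN instance has a planted solution, and a random $\Phi$-system does not. The two can be matched by working exactly at the capacity of the noise channel. Appendix~\ref{app:lpn} proves the following.

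\begin{lemma}\label{lem:lpn}
For every $\eta\in(0,1/2)$ there is a feasible $\Phi$ with the following property. If an algorithm solves random $\Phi$-systems of size $k$ with probability $P$, then one call to it and polynomial extra time solve LPN with dimension $k$, noise $\eta$ and $mk$ samples with probability at least $P$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:embed} to this $\Phi$, which gives (a). Put $\varepsilon=\alpha/3$ for (b) and $\varepsilon=\zeta/3$ for (c). Suppose that a solver succeeds with probability at least $N^{-\varepsilon}$ for infinitely many $N$.

Given an LPN instance of dimension $k$, choose a uniform even $N\in[k^2,k^{1/(\alpha-2\varepsilon)}]$ and compose the two reductions. This recovers the secret with inverse polynomial probability for infinitely many $k$. In case (b) it takes polynomial time, contradicting $\mathrm P(\eta)$. In case (c) it takes time $k^{O(1)}+\exp\big(k^{(\alpha-\zeta)/(\alpha-2\zeta/3)}\big)$. The inner exponent is less than $1$, contradicting $\mathrm E(\eta)$.
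\end{proof}

\section*{Conclusion}

We have embedded dense random linear systems with counting constraints into the fixed-point problem of a single rule on a uniformly random cubic graph. This has two consequences for the questions raised in \cite{KBZ}.
\begin{itemize}
\item Under the polynomial hardness of LPN, some outer-totalistic rules are satisfiable whp and hard for every efficient algorithm. This includes algebraic algorithms, so no requirement of stability or robustness to noise is needed.
\item Under the nearly exponential hardness of LPN, rules do not divide into polynomial and exponential ones. Every rational $\alpha\in(0,1/2)$ is the optimal exponent in the running time $\exp(N^\alpha)$ of some rule.
\end{itemize}

The results have two limitations. First, the rules have many states, and nothing is proved here about two-state candidates such as \texttt{1+-0}. Second, only exact fixed points are hard. If the algorithm of Section~\ref{sec:exist} skips its exhaustive search, it runs in polynomial time and needs to violate the rule at only one node per key. It remains open to base on LPN the hardness of a rule for which efficient algorithms must violate a positive fraction of the constraints.

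\appendix

\section{The Outer-totalistic Form of the Rule}\label{app:local}

We prove Lemma~\ref{lem:local} by adding a bounded amount of data to each node.

\paragraph{Edges and rings.}
Each node has a tag in $\{1,\dots,10\}$, and the tags of a node and its three neighbours must be distinct. A greedy algorithm finds such tags, since at most nine other nodes are within distance two. A node can now store data on an incident edge by indexing it with the neighbour's tag. In particular it can store the orientation of its ring edges.

Membership in $I$ and the spare bits are required to agree along ring edges. The first node of key $j$ stores $s_j$. Letters, keys and the roles of markers can be read from walks of bounded length. A marker of colour $0$ takes the value prescribed in Layer 3. Any other ring node of colour $0$ copies the value of its predecessor.

\paragraph{Row sums.}
Each ring of colour $1$ has a flag, which must agree along the ring and must be on at every marker. Each node of a flagged ring stores a bit. This bit equals the value of its partner if its successor is a marker. Otherwise it equals that value plus the bit of its successor. The bit at a marker is then the sum over its segment, so the first node of key $j$ can read $e_j$. These conditions can always be met by flagging exactly the rings that have markers.

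\paragraph{Global sums.}
Let each first node $i$ of an occurrence of $\lD^{q-1}$ choose $\tau_i\in\{-1,0,1\}$, and put $\tau_i=0$ elsewhere. The first condition in \eqref{eq:layer2} holds if and only if these numbers can be chosen with $\sum_i(1-2x_i+\tau_i)=0$. This equation and the $t$ coordinates of \eqref{eq:layer3} all have the form $\sum_id_i=0$. In each case the integers $d_i$ are locally computable and bounded by a constant $L$.

For each equation we store an antisymmetric integer flow on the edges, bounded by $10L$. We require its net outflow at $i$ to be $d_i$. Any such flow forces $\sum_id_i=0$. Conversely, if the sum vanishes, every set $U$ satisfies
\[
\Big|\sum_{i\in U}d_i\Big|\le L\min(|U|,N-|U|).
\]
Under the expansion in (F2), this is at most the capacity of the edges leaving $U$. By the max-flow min-cut theorem an integer flow exists, and it can be found in polynomial time.

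\paragraph{Radius one.}
Every check so far depends on the data along non-backtracking walks of some bounded length $\rho$. Let each node store the labelled tree of these walks from itself, and apply the checks to that tree. Require the stored tree to equal the one assembled from the node's own data and its neighbours' trees truncated at depth $\rho-1$. The tags identify the branches that lead back. By induction on the depth, all stored trees are correct. There are finitely many states, and the constraint depends only on the state of a node and the multiset of its neighbours' states. \qed

\section{First Moment of Rule \texttt{1010}}\label{app:moment}

We prove Lemma~\ref{lem:moment}. Let $\nu_c=(a_c+b_c)/N$ and $\rho_c=a_c/(a_c+b_c)$, and let $h$ be the binary entropy function. Each node has between one and three ports, so $\nu_c\ge1/4$. Stirling's formula applied to \eqref{eq:W} gives $W(\mathbf n)\le N^Ce^{-N\Psi}$, where
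\begin{align*}
\Psi&=\nu_0J_0+\nu_1J_1+\tfrac12J,\\
J_c&=2h(2\rho_c/3)-h(\rho_c)-\rho_c\log3,\\
J&=h(\nu_0)-\nu_0h(2\rho_0/3)-\nu_1h(2\rho_1/3).
\end{align*}
If all entries of $\mathbf n$ are at least $N/100$, the prefactor can be taken to be $C/N$. Indeed, the multinomial coefficient contributes order $N^{-3/2}$, the factor $p!$ order $N^{1/2}$, and each double factorial order $1$.

The three terms are mutual informations. Choose a uniform node of colour $c$ and a uniform ordered pair of its half-edges, and record whether each belongs to a ring edge. The four outcomes have probabilities $\rho_c/3,\rho_c/3,\rho_c/3,1-\rho_c$. The two indicators have mutual information $J_c$ and covariance $\frac49\rho_c(\frac34-\rho_c)$. The colours at the two ends of a uniform directed edge have mutual information $J$. Their covariance equals $\nu_c(\frac23\rho_c-\nu_c)$ for either value of $c$.

By Pinsker's inequality, the mutual information of two indicators is at least twice their squared covariance. Therefore
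\[
C\Psi\ge\sum_c\Big[\rho_c^2\big(\rho_c-\tfrac34\big)^2+\big(\tfrac23\rho_c-\nu_c\big)^2\Big].
\]
If $\rho_c\le1/4$, the second term is at least $1/144$. Otherwise the first term controls $\rho_c-\frac34$, and the second then controls $\nu_c-\frac12$. In both cases
\[
C\Psi\ge\sum_c\Big[\big(\rho_c-\tfrac34\big)^2+\big(\nu_c-\tfrac12\big)^2\Big].
\]
Since $\mathbf n/N$ is a Lipschitz function of these variables, $C\Psi\ge\|\mathbf n-\mathbf n^*\|^2/N^2$. When some entry of $\mathbf n$ is below $N/100$, the exponential factor absorbs the prefactor $N^C$. This proves the bound on $W$.

A profile is determined by $b_0$ and the signed difference of the colour class sizes, which equals $2(b_1-b_0)$. For a fixed difference $d$, summing over $b_0$ gives at most $CN^{-1/2}e^{-d^2/(CN)}$. Summing over all $d$, or over $|d|\le z$, gives the two remaining claims. \qed

\section{Decoding at Capacity}\label{app:lpn}

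We prove Lemma~\ref{lem:lpn}. We first construct $\Phi$ and a law $\mu$ on $\F^w\times\F^m$ with three properties.
\begin{enumerate}
\item[(i)] The first bit of $s$ is uniform and independent of the other bits. The bits of $e$ are independent of each other and of $s$, and each is Bernoulli with parameter in $[\eta,1/2]$.
\item[(ii)] Every element of $S_k$ has probability exactly $2^{-mk}$ under $\mu^{\otimes k}$.
\item[(iii)] $\mu^{\otimes k}(S_k)\ge k^{-K}$ for some $K\ge1$ and all large $k$.
\end{enumerate}
Properties (ii) and (iii) make $\Phi$ feasible.

\paragraph{Noise at most $1/4$.}
Take $w=1$ and $m=7$. Give the first four bits of $e$ parameter $1/4$ and the last three parameter $1/3$. With sums taken in $\mathbb Z$, set
\[
\Phi(s,e)=(e_1+e_2+e_3+e_4-1,\ e_5+e_6+e_7-1).
\]
Each element of $S_k$ has probability $\big[\frac12\cdot\frac14(\frac34)^3\cdot\frac13(\frac23)^2\big]^k=2^{-7k}$. The event $S_k$ says that two binomial variables equal their means, so Stirling's formula gives (iii).

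\paragraph{General noise.}
Choose $a/b\in[\eta,1/2)$ with $b$ a power of two. Let $h_2$ be the binary entropy in bits. Choose an integer $\tau$ with $b\tau(1-h_2(a/b))>4$, and put
\[
T=\big(a^a(b-a)^{b-a}\big)^\tau,\qquad m=Tb\tau .
\]
Write $T=\sum_i2^{j_i}$ with $j_1>j_2>\cdots$, and define a law on symbols by $\nu(i)=2^{j_i}/T\le2^{1-i}$. Comparing it with the weights $2^{-i}$ by Gibbs' inequality bounds its entropy in bits: $\mathrm{Ent}(\nu)\le\sum_ii\,\nu(i)\le4$.

Draw $T$ independent symbols from $\nu$, and $m$ independent Bernoulli$(a/b)$ bits $e$. In expectation, symbol $i$ appears $2^{j_i}$ times and $e$ has $Ta\tau$ ones. An outcome with exactly these counts has probability
\[
\prod_i\Big(\frac{2^{j_i}}T\Big)^{2^{j_i}}\cdot\Big(\frac T{b^{b\tau}}\Big)^T=2^{-n}.
\]
The factors $T^T$ cancel, so $n$ is an integer. Also $n=T\big(\mathrm{Ent}(\nu)+b\tau h_2(a/b)\big)<m$.

Let $s$ consist of $m-n$ uniform bits followed by fixed-length binary codes of the $T$ symbols. This defines $\mu$. Let $\Phi$ list the deviations of the symbol counts and of the weight of $e$ from their means, together with the number of invalid codes. Then (i) and (ii) hold. The event $S_k$ says that a multinomial and a binomial variable equal their means, which gives (iii).

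\paragraph{The reduction.}
Let $(A,A\sigma+e^0)$ be an LPN instance with $mk$ samples. Add independent noise to the labels, so that the total noise $e$ has the law in (i). Regard $\sigma_j$ as the first bit of $s_j$, and sample the other bits of $s$ from $\mu$. Form $H$ by using the columns of $A$ for the unknown bits and fresh uniform columns for the others. The vector $y=Hs+e$ can be computed from the labels and the known bits. Run the given algorithm on $(H,y)$ and output the first bit of each block of its answer.

Here $(s,e)$ has law $\mu^{\otimes k}$, and $H$ is uniform and independent of it. Fix a system $(H,y)$ and any solution $s$ of it. By (ii), the reduction produces this system with hidden vector $s$ with probability $2^{-mwk^2}2^{-mk}$. This equals the probability of $(H,y)$ under the uniform law. Summing over all systems and their solutions shows that the algorithm returns the hidden vector with probability exactly $P$. In that case the output is $\sigma$. \qed

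\end{document}
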